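# Deep networks with even activations turn every data set into noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennington and Worah observed that a random layer whose activation has no linear component produces features with the Marchenko–Pastur spectrum. They conjectured that this spectrum survives any number of layers, which is now known at fixed depth for nearly orthogonal data. For even activations we prove a much stronger statement, about the law of the entire activation matrix. Feed any $m\le cn$ pairwise non-parallel inputs to a normalized random network of width $n$. Beyond an explicit depth, and at every depth thereafter, the $n\times m$ matrix of pre-activation magnitudes lies within relative entropy $O(m/n)$ of a matrix with independent entries. This holds after dividing out the norms of the weight vectors and discarding an event of probability $O(1/n)$. Every high-probability property of independent matrices, spectral or not, therefore passes to deep features. The data are forgotten in total variation within a bounded window of layers, located at depth of order $\log\log n$ when the largest input correlation is a constant. Up to the constant $c$, the range of $m$ is optimal.

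**Keywords:** Neural networks, random matrix theory, contiguity, cutoff.

## 1. Introduction

Random networks are the starting point of training and the basis of random feature methods. When the width and the number of samples are comparable, the activations of a layer form a large random matrix. Its entries are dependent, because each weight vector meets every sample.

Pennington and Worah (2017) computed the limiting spectrum of such a matrix, $f(WX)$, for Gaussian $W$ and $X$. It depends on $f$ through the two Gaussian averages $\eta=\mathbb Ef^2$ and $\zeta=(\mathbb Ef')^2$. When $\zeta=0$, as for every even $f$, it is the spectrum of a matrix with independent entries. They conjectured that this persists through arbitrarily many layers, and interpreted the conjecture as universality with respect to the data.

Three questions lie behind that conjecture. Does the effect survive when the depth is much larger than the width? Can a deep network create it from strongly correlated data? And is it only the spectrum that resembles noise, or the matrix itself? We answer all three for even activations.

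### 1.1 Our contribution

We show that the matrix itself becomes noise. The layers form a Markov chain. Its equilibrium lies within $O(1)$ nats of a product measure, although the matrix has order $n^2$ entries. We also determine the depth at which equilibrium is reached, up to an additive constant, for every data set whose inputs are not almost exponentially close to parallel.

The proof rests on two estimates. First, once the signs of a weakly correlated Gaussian vector are erased, its distance from independence is controlled by the *fourth* powers of its correlations. One layer therefore leaves only $O(1)$ nats of information about each sample. Second, $O(1)$ nats about a sample give only $O(n^{-2})$ nats about the magnitude of its projection on a fresh weight vector.

### 1.2 Applications of our results

Theorems about independent matrices transfer to deep features of arbitrary data. Examples are the circular law and bounds on the least singular value. The transfer also covers the success or failure of any learning procedure run on the features, including nonconvex and discrete ones. Separately, we obtain the Marchenko–Pastur law at unbounded depth for every ratio $m/n$.

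### 1.3 Related work

Benigni and Péché (2021) proved the conjecture at fixed depth for bounded analytic activations. Fan and Wang (2020) found the limiting spectrum at fixed depth for nearly orthogonal data, and Fan et al. (2026) proved local laws covering one-layer models. These results concern spectra and resolvents. Quantitative Gaussian process limits, such as Agazzi et al. (2026), keep the architecture and the inputs fixed.

The correlation map used below comes from the mean field theory of Poole et al. (2016). Daneshmand et al. (2021) showed that deep linear networks with batch normalization orthogonalize their inputs. Joudaki et al. (2023) obtained depth-independent bounds for nonlinear networks under an ergodicity assumption. Avelin and Karlsson (2022) observed cutoff in depth numerically.

For the signed product of Gaussian matrices of sizes $n\times d$ and $d\times n$, closeness to an independent matrix in total variation requires $d\gg n^2$ (Brennan et al., 2021). Here $d=n$. We borrow the use of the entropy chain rule from that literature (Bubeck and Ganguly, 2018; Brennan et al., 2020), where Mao et al. (2026) combine it with an analysis of the posterior of the latent vectors. Related second moment calculations appear in phase retrieval (Mondelli and Montanari, 2019). The energy estimate in Lemma 7 follows the idea of Kaufman (1968).

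## 2. Preliminaries

### 2.1 Notation

Let $X^0\in\mathbb R^{n_0\times m}$ be a deterministic matrix with unit columns, where $n_0$ is arbitrary. Let $W^1\in\mathbb R^{n\times n_0}$ and $W^2,W^3,\ldots\in\mathbb R^{n\times n}$ have independent standard Gaussian entries. Define
$$Z^l=W^lX^{l-1},\qquad Y^l=f(Z^l),$$
and let $X^l$ be $Y^l$ with its columns scaled to unit length. The correlation matrices $S^l=(X^l)^TX^l$ form a Markov chain. For a correlation matrix $S$, put
$$\rho(S)=\max_{\mu\ne\nu}|S_{\mu\nu}|,\qquad \theta(S)=\max_\mu\sum_{\nu\neq\mu}S_{\mu\nu}^4 .$$

Let $a_i^l$ be the root mean square of row $i$ of $W^l$. Our object of study is the matrix of magnitudes
$$N^l_{i\mu}=|Z^l_{i\mu}|/a^l_i .$$
It is independent of $a^l$, and $Y^l_{i\mu}=f(a_i^lN^l_{i\mu})$ for even $f$. We denote its law by $P_l$.

Throughout, $g$ is a standard Gaussian variable, $\gamma$ is its law, and $\gamma_+$ is the law of $|g|$. The noise law is $Q=\gamma_+^{\otimes nm}$. Matrix norms $\|\cdot\|$ are operator norms. The constants $C,c'>0$ depend at most on $f$ and may change from line to line, and $n$ is assumed large.

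### 2.2 Activation functions

We assume that $f$ is even and absolutely continuous, with $\mathbb Ef(g)=0$ and $\mathbb Ef(g)^2=1$. We also assume that for some $K\ge1$:

- on every unit interval, $f'$ is bounded by $K$, has variation at most $K$, and changes sign at most $K$ times;
- $\mathbb P(|f'(g)|\le t)\le Kt^{1/K}$ for all $t>0$.

After centering and scaling, this includes $|x|$, $\cos x$, $\log\cosh x$ and $e^{-x^2}$.

Let $f_j$ be the orthonormal Hermite coefficients of $f$. For standard Gaussians $z,z'$ with correlation $\rho$,
$$\kappa(\rho):=\mathbb Ef(z)f(z')=\sum_jf_j^2\rho^j\in[0,\rho^2].$$
Two constants will set the depth scale:
$$\beta=\mathbb Ef'(g)^2\ge2,\qquad k=\min\{j:f_j\ne0\}\ge2 .$$

### 2.3 Standard inequalities

We write TV, KL and $\chi^2$ for total variation distance, relative entropy and chi-square divergence.

Let $T_r$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite polynomials of degree $j$ by $r^j$. If $r^2\le(p-1)/(q-1)$, then $\|T_rh\|_q\le\|h\|_p$ for $1<p\le q$ (Nelson, 1973), and $\|T_rh\|_q\ge\|h\|_p$ for $q\le p<1$ and $h\geq0$ (Borell, 1982).

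Let $s$ be uniform on $\{\pm1\}^m$, and let $s^a$ be $s$ with coordinate $a$ flipped. Put $V(h)=\sum_a(h(s)-h(s^a))_+^2$. Then (Boucheron et al., 2013, Theorems 6.16 and 15.5)
$$\log\mathbb Ee^{h-\mathbb Eh}\le\tfrac12\log\mathbb Ee^{3V(h)},\tag{1}$$
$$\|(h-\mathbb Eh)_+\|_p\le C\sqrt p\,\|V(h)^{1/2}\|_p\qquad(p\ge2).\tag{2}$$

## 3. The law of a deep layer

### 3.1 Main result

With $\rho_0=\rho(S^0)$, define
$$t_*=\log_\beta\frac1{1-\rho_0}+\log_k\Big(1+\frac{\log n}{\log(2/\rho_0)}\Big),\tag{3}$$
where $t_*=0$ if $\rho_0=0$.

**Theorem 1.** *There are $c,C>0$, depending only on $f$, with the following property. For all large $n$ and $2\le m\le cn$, there is a law $P_\infty$ such that, for every data set with $\rho_0\le1-\exp(-n^{1/3})$:*

*(a) For every $l\ge t_*+C$, including $l=\infty$, there is a law $P'$ with*
$$\mathrm{TV}(P_l,P')\le\frac Cn,\qquad \mathrm{KL}(P'\,\|\,Q)\le\frac{Cm}n .$$

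*(b) For $2\le l\le t_*-C$ we have $\mathrm{TV}(P_l,P_\infty)\ge1-C/n$. For every integer $j\geq 0$ and every $l\ge t_*+C+2j$ we have $\mathrm{TV}(P_l,P_\infty)\le2^{-j}+C/n$.*

There is no upper limit on $l$. By the data processing inequality, part (a) gives, for every event $A$,
$$P_l(A)\le\frac Cn+\frac{Cm/n+\log2}{\log(1/Q(A))}.\tag{4}$$
Thus $P_l$ is contiguous to $Q$, uniformly in the data and the depth.

### 3.2 Limiting cases

#### 3.2.1 The number of samples

If $m=o(n)$, Pinsker's inequality gives $\mathrm{TV}(P_l,Q)\to0$. The following converse, proved in Appendix A, shows that the proportional regime is the critical one.

**Proposition 2.** *Let $\rho_0$ be as in Theorem 1 and let $l\ge t_*+C$. If $\liminf m/n>0$, then $\liminf\mathrm{TV}(P_l,Q)>0$. If $m/n\to\infty$, then $\mathrm{TV}(P_l,Q)\to1$.*

#### 3.2.2 The geometry of the data

If $\rho_0\le n^{-\epsilon}$ for a fixed $\epsilon>0$, boundedly many layers suffice. If $\rho_0\in(0,1)$ is fixed, then $t_*=\log_k\log n+O(1)$. Even $m$ equally spaced points on a half circle, a data matrix of rank two, become noise after $2\log_\beta m+\log_k\log n+O(1)$ layers. For the absolute value, $k=2$ and $\beta=\pi/(\pi-2)$.

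## 4. Proof of Theorem 1

### 4.1 Erasing the signs of a Gaussian vector

Let $\gamma_S$ be the density of $z\sim\mathcal N(0,S)$. Let $L_S$ be the average of $\gamma_S/\gamma_I$ over all coordinate sign changes. It is the density of $(|z_\mu|)_\mu$ with respect to $\gamma_+^{\otimes m}$. Write $\partial_\mu h=h-\int h\,d\gamma(z_\mu)$.

**Lemma 3.** *There are absolute constants $\epsilon,C>0$ such that, if $S$ is a correlation matrix with $\|S-I\|\le\epsilon$ and $\theta=\theta(S)$, then*
$$\|L_S\|_2^2\le e^{Cm\theta},\qquad\|\partial_\mu L_S\|_2^2\le C\theta e^{Cm\theta}.$$

**Proof.** Put $E=S-I$ and $D=\mathrm{diag}(s)$, and define
$$F(s)=-\log\det(I-ED),\qquad R=(I-ED)^{-1}E .$$
The Gaussian integral $\int\gamma_{I+E}\gamma_{I+E'}/\gamma_I=\det(I-EE')^{-1/2}$, applied with $E'=DED$, gives
$$\|L_S\|_2^2=\mathbb E\,e^{(F(s)+F(-s))/2}.\tag{5}$$
The matrix $R$ is symmetric and $\|R\|\le2\epsilon$, so its entrywise square satisfies $\|R\circ R\|\le4\epsilon^2$. The rank-one update formulas read
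$$F(s)-F(s^j)=\log(1+2s_jR_{jj}),\qquad R_{ab}(s)-R_{ab}(s^j)=\frac{2s_jR_{aj}R_{jb}}{1+2s_jR_{jj}}.\tag{6}$$

*Step 1: the diagonal of $R$.* Define
$$B_a=\Big(\sum_bR_{ab}^4\Big)^{1/4},\qquad A=\max_a\|R_{aa}\|_4,\qquad B=\max_a\|B_a\|_4 .$$
From $R=E+EDR$ and (6),
$$\mathbb ER_{ab}-E_{ab}=\mathbb E\sum_j\frac{E_{aj}R_{jj}}{1+2s_jR_{jj}}R_{jb}.$$
Hence every row of $\mathbb ER-E$ has Euclidean norm at most $C\epsilon^2A$.

Let $u$ be the unit vector of $\ell^{4/3}$ dual to row $a$ of $R(s)$, so that $|u|\le1$. By (6), $B_a(s)-B_a(s^j)\le3|R_{aj}(Ru)_j|$. Thus $V(B_a)\le C\epsilon^2B_a^2$, and (2) gives $\|B_a\|_8\le2B$ for small $\epsilon$. Applying (2) to $\pm R_{ab}$ gives
$$\|R_{aa}-\mathbb ER_{aa}\|_4\le C\|B_a\|_8^2,$$
$$\sum_b\|R_{ab}-\mathbb ER_{ab}\|_4^4\le C\,\mathbb E\sum_b\Big(\sum_jR_{aj}^2R_{jb}^2\Big)^2\le C\epsilon^4B^4 .$$
Since $E_{aa}=0$, we obtain
$$A\le C\epsilon^2A+CB^2,\qquad B\le\theta^{1/4}+C\epsilon^2A+C\epsilon B .$$
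Together with $B\le2\epsilon$, these imply $B\le2\theta^{1/4}$ and $A\le C\sqrt\theta$.

*Step 2: exponential moments.* Let $H^2=\sum_aR_{aa}^2$, so that $\mathbb EH^2\le Cm\theta$. By (6),
$$V(\pm F)\le9H^2,\qquad V(H)\le9\|R\circ R\|^2 .$$
Therefore $V(H^2)\le C\epsilon^4H^2$. For $h=108H^2$ and small $\epsilon$ we have $3V(h)\le h$, and (1) yields $\log\mathbb Ee^h\le2\mathbb Eh\le Cm\theta$.

A second use of (1) bounds both $\mathbb Ee^{2(F-\mathbb EF)}$ and $\mathbb Ee^{-(F-\mathbb EF)}$ by $e^{Cm\theta}$. The determinant $e^{-F}$ is multilinear in $s$, so $\mathbb Ee^{-F}=1$. It follows that $\mathbb EF\le Cm\theta$ and $\mathbb Ee^{2F}\le e^{Cm\theta}$. With (5), this proves the first claim.

*Step 3: one coordinate.* Integrating out $z_\mu$ sets row and column $\mu$ of $E$ to zero. This replaces $F$ by its value $F_0$ at $s_\mu=0$. By multilinearity,
$$e^{-F}=e^{-F_0}(1-s_\mu v(s)),$$
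where $F_0$ and $v$ do not depend on $s_\mu$. By (6), $|v|\le2|R_{\mu\mu}|$ and $|F-F_0|\le1$.

By Pythagoras, $\|\partial_\mu L_S\|_2^2$ is the difference of the expressions (5) for $F$ and for $F_0$. Averaging over $s_\mu$ cancels the terms linear in $v$. Thus
$$\|\partial_\mu L_S\|_2^2\le C\,\mathbb E\big[e^{(F(s)+F(-s))/2}R_{\mu\mu}^2\big]\le C(\mathbb Ee^{2F})^{1/2}A^2.\qquad\blacksquare$$

### 4.2 One neuron

**Lemma 4.** *There is an absolute $\epsilon_0>0$ with the following property. Let $m\le\epsilon_0n$, and let $X\in\mathbb R^{n\times m}$ have unit columns. Suppose that $S=X^TX$ satisfies $\|S-I\|\le\epsilon_0$ and $\theta(S)\le1/n$. Let $z=X^Tw$, where $w$ is either standard Gaussian or uniform on the sphere of radius $\sqrt n$.*

*Let $\ell$ be the conditional density, with respect to $\gamma_+$, of $|z_\mu|$ given $(|z_\nu|)_{\nu\ne\mu}$. Put $\Delta=\int(\ell-1)^2d\gamma_+$. Then*
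$$\|\log(1+\Delta)\|_4\le C/n .$$

**Proof.** Let $L$ be the density of $(|z_\nu|)_\nu$ with respect to $\gamma_+^{\otimes m}$, and put $L_0=L-\partial_\mu L$. We will show that
$$\|\partial_\mu L\|_{16}\le Cn^{-1/2},\qquad\int_\Omega L_0^{-14}\,d\gamma_+^{\otimes m}\le C,\tag{7}$$
where $\Omega$ is an event determined by $(|z_\nu|)_{\nu\neq\mu}$ with $\mathbb P(\Omega^c)\le Ce^{-c'n}$.

This suffices. By Jensen and Cauchy–Schwarz,
$$\mathbb E[\Delta^4;\Omega]\le\int_\Omega L_0^{-7}|\partial_\mu L|^8\,d\gamma_+^{\otimes m}\le Cn^{-4}.$$
The contribution of $\Omega^c$ is exponentially small, because $\mathbb E\log^8(1+\Delta)\le C\,\mathbb E\sqrt\Delta\le C\|\partial_\mu L\|_2$.

*Gaussian $w$.* Let $\tilde L=L_{I+256(S-I)}$, so that $L=L_S=T_{1/16}\tilde L$. Lemma 3 gives $\|\tilde L\|_2\le C$ and $\|\partial_\mu\tilde L\|_2\le Cn^{-1/2}$. Nelson's inequality gives $\|L_S\|_{16}\le C$ and the first bound in (7).

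By Hölder, every probability density $h$ satisfies $\|h\|_{1/2}\ge\|h\|_2^{-2}$. Borell's inequality then gives $\|1/L_0\|_{100}\le C$, and we take $\Omega$ to be the whole space.

*Spherical $w$, first bound.* Let $p_j$ be the chi-square density with $j$ degrees of freedom. Conditioning a Gaussian $w$ on $|w|^2=n$ multiplies $\gamma_S$ by
$$\psi(z)=p_{n-m}(n-z^TS^{-1}z)/p_n(n)\le C .$$
Put $\lambda=(1-2it)^{-1}$ and extend the Gaussian density to the complex covariance $\lambda S$. Fourier inversion gives
$$L=\frac1{2\pi p_n(n)}\int_{\mathbb R}\lambda^{n/2}e^{-itn}L_{\lambda S}\,dt .\tag{8}$$
Since $|\lambda^{m/2}L_{\lambda S}|\le L_S$, the range $|t|>1/128$ contributes $O(e^{-c'n})$ in $L^{16}$.

For $|t|\le1/128$, represent $h\in L^2(\gamma)$ by $\hat h(u)=\int e^{uz-u^2/2}h\,d\gamma$. The orthonormal Hermite basis becomes $e_j=u^j/\sqrt{j!}$. Put $\delta=8(\lambda-1)$, so that $|\delta|\le16|t|\le1/8$, and define
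$$\widehat{Mh}(u)=e^{\delta u^2}\,\hat h(\sqrt\lambda\,u/4).$$
The operator $M$ commutes with sign changes, and the transform of $\gamma_{\lambda S}/\gamma_I$ is $\exp(u^T(\lambda S-I)u/2)$. Consequently $L_{\lambda S}=T_{1/4}M^{\otimes m}\tilde L$.

Expanding the exponential and using $(j+2r)!\le2^{j+4r}j!\,r!^2$ gives
$$\|Me_j\|_2\le2\cdot8^{-j/2},\qquad\|M1-1\|_2\le C|t| .$$
Moreover $M$ preserves means. It therefore maps mean-zero functions to mean-zero functions with norm at most $\sqrt{4/7}$, and so $\|M\|\le1+Ct^2$. By Nelson's inequality,
$$\|\partial_\mu L_{\lambda S}\|_{16}\le\|\partial_\mu M^{\otimes m}\tilde L\|_2\le Ce^{Cmt^2}(n^{-1/2}+|t|).$$
Insert this in (8), using $|\lambda|^{n/2}\le e^{-nt^2/2}$ and $p_n(n)\asymp n^{-1/2}$. For small $\epsilon_0$, the first bound in (7) follows.

*Spherical $w$, second bound.* Work with the $m-1$ columns other than $\mu$. Let $y$ be the vector of magnitudes, let $J$ be the corresponding form $z^TS^{-1}z$, and let a superscript $G$ refer to Gaussian $w$. Then $L_0=L_0^G\bar\psi$, where $\bar\psi=\mathbb E^G[\psi\mid y]$.

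On the event $\mathcal I=\{|J-m+1|\le\epsilon_0n\}$, Stirling's formula gives $\psi\ge c'\exp(-C(J-m+1)^2/n)$, with absolute constants. Under $\mathbb P^G$ the variable $J$ is chi-square, so
$$\mathbb P^G(|J-m+1|>x)\le2e^{-c'x^2/(m+x)} .$$
For small $\epsilon_0$ we conclude that $\mathbb E^G[\psi^{-28};\mathcal I]\le C$.

Let $\Omega=\{\mathbb P^G(\mathcal I\mid y)\ge1/2\}$. Its complement has exponentially small probability under $\mathbb P^G$, and hence under the spherical law, since $\psi\le C$. Conditional Jensen gives $\mathbb E^G[\bar\psi^{-28};\Omega]\le C$. Finally,
$$\int_\Omega L_0^{-14}\le\Big(\int(L_0^G)^{-29}\Big)^{1/2}\,\mathbb E^G[\bar\psi^{-28};\Omega]^{1/2}\le C.\qquad\blacksquare$$

### 4.3 Two samples

Consider two columns with correlation $\rho$. Since $f$ is even, we may take $0\le\rho<1$. Put
$$\sigma=\sqrt{1-\rho^2},\qquad\tau=\rho/\sigma,\qquad\Psi(\tau)=\kappa(\rho)/\sqrt{1-\kappa(\rho)^2}.$$
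From $\kappa(\rho)\le\rho^2$ we get $\Psi(\tau)\le\min(\tau/\sqrt2,\tau^2)$. Let $\tau'$ be the value of $\tau$ one layer later.

Let $(z_i,z_i')_{i\le n}$ be the pre-activations of the two samples. Let $\Sigma$ and $\hat\Sigma$ be the population and empirical second moment matrices of $(f(z_i),f(z_i'))$, and put $\delta=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|$.

**Lemma 5.** *Uniformly in $\rho$, we have $\mathbb P(\delta>u)\le Ce^{-c'n\min(u,u^2)}$, and*
$$|\tau'-\Psi(\tau)|\le C\delta\,(1+\Psi(\tau))\quad\text{when }\delta\le1/2.\tag{9}$$
*For each fixed $p\ge1$ and all large $n$,*
$$\|\tau'\|_p\le\tfrac34\tau+C_pn^{-1/2}.\tag{10}$$

**Proof.** The variables $f(z)\pm f(z')$ are uncorrelated, with variances $2(1\pm\kappa)$. Also $|f(z)-f(z')|\le K|z-z'|$ and $1-\rho\le1-\kappa$. The whitened pair is therefore uniformly subgaussian, and Bernstein's inequality bounds $\delta$.

We have $\tau'=|\hat\Sigma_{12}|/\sqrt{\det\hat\Sigma}$. Since $|\hat\Sigma_{12}-\kappa|\le\delta$ and $\sqrt{\det\hat\Sigma/\det\Sigma}\in[1-\delta,1+\delta]$, equation (9) follows.

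To handle the event $\delta>1/2$ we need a small-ball bound. For any $b$, the set $\{|f-b|\le t\sigma,\ |f'|\ge\sqrt t\}$ meets each unit interval in Lebesgue measure at most $C\sigma\sqrt t$. Given all other variables, $z_1'$ is Gaussian with variance $\sigma^2$. Hence, for $t\le1$ and any $b$ depending on those other variables,
$$\mathbb P(|f(z_1')-b|\le t\sigma)\le C\sqrt t+\mathbb P(|f'(g)|\le\sqrt t)\le Ct^{1/(2K)}.$$
Likewise $\mathbb P(|f(z_2)|\le t)\le Ct^{1/(2K)}$. So the minor $f(z_2)f(z_1')-f(z_1)f(z_2')$ has absolute value below $t^2\sigma$ with probability at most $Ct^{1/(2K)}$.

Now $n^2\det\hat\Sigma$ is the sum of the squares of all such minors, and minors on disjoint rows are independent. Using a large fixed number of them gives $\|\tau'\|_{2p}\le C_pn/\sigma\le C_pn(1+\tau)$. By Cauchy–Schwarz, the event $\delta>1/2$ contributes an exponentially small multiple of $1+\tau$ to $\|\tau'\|_p$. Together with (9) and $1/\sqrt2<3/4$, this proves (10). ∎

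**Proposition 6.** *Let $m\le n^2$ and $\rho_0\le1-\exp(-n^{1/3})$. The event $\rho(S^l)\le n^{-0.45}$ has probability at most $1/n$ for $l\le t_*-C$, and at least $1-1/n$ for every $l\ge t_*+C$. The chain has a stationary law under which this event has probability at least $1-1/n$.*

**Proof.** As $\tau\to0$, we have $\Psi(\tau)\sim f_k^2\tau^k$. At the other end, the variation bound on $f'$ gives
$$\beta-\kappa'(\rho)=\tfrac12\mathbb E(f'(z)-f'(z'))^2\le K\int\mathbb P(u\text{ lies between }z\text{ and }z')\,|df'|(u)\le C\sigma .$$
Hence $\Psi(\tau)=\beta^{-1/2}\tau\,(1+O(1/\tau))$ as $\tau\to\infty$.

Outside an event of superpolynomially small probability, $\delta\le n^{-0.495}$ for every pair in each of the first $n$ layers. On that event, follow a pair with initial correlation $\rho$. By (9), $\tau_{l+1}\le\frac34\tau_l$ as long as $\tau_l\ge n^{-0.49}$. Fix a large constant $M$. The trajectory passes through four stages, some of which may be empty.

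1. While $\tau_l\ge M$, we have $\log\tau_{l+1}=\log\tau_l-\frac12\log\beta+O(1/\tau_l+n^{-0.495})$. There are $O(n^{1/3})$ such steps and $\tau_l$ decays geometrically, so the errors sum to $O(1)$. This stage lasts $\log_\beta\frac1{1-\rho}+O(1)$ layers.
2. Crossing $[1/M,M]$ takes $O(1)$ layers and ends at a value bounded below by a constant.
3. While $n^{-1/(3k)}<\tau_l\le1/M$, the error in (9) is negligible against $\tau_l^k$. Thus $u_l=\log(1/\tau_l)$ obeys $u_{l+1}=ku_l+O(1)$, starting from $u\asymp\log(2/\rho)$. This stage lasts $\log_k(1+\log n/\log(2/\rho))+O(1)$ layers.
4. The bound $\tau_{l+1}\le\tau_l^2+Cn^{-0.495}$ then brings $\tau_l$ below $n^{-0.49}$ in $O(1)$ layers and keeps it there.

Applying this to a pair with $\rho=\rho_0$ gives the claim for $l\le t_*-C$.

Since (3) is increasing in $\rho_0$, all pairs have $\tau\le n^{-0.49}$ at some deterministic time $t_*+O(1)$. Condition on the state at that time and iterate (10). This gives $\|\tau_l\|_p\le2n^{-0.49}$ at all later times. Markov's inequality with $p=200$ and a union bound over pairs prove the second claim.

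Finally, the chain is Feller on $\{\rho(S)<1\}$, and (10) makes its laws tight in that set. It therefore has a stationary law there. From every starting point, (10) gives $\limsup_l\|\tau_l\|_p\le4C_pn^{-1/2}$, which implies the last claim. ∎

### 4.4 One entry

Let $\pi$ be the law of $f(y)/|f(y)|$ for $y\sim\gamma_+^{\otimes n}$. Let $w$ be uniform on the sphere of radius $\sqrt n$, and let $q$ be the law of $|w_1|$. For a law $\nu$ on the unit sphere and a fixed $w$, let $\nu_w$ be the law of $|w\cdot x|$ with $x\sim\nu$.

**Lemma 7.** *If $d\nu=e^\Lambda d\pi$ and $b=1+\|\Lambda_+\|_{L^4(\nu)}$, then*
$$\mathbb E_w\mathrm{KL}(\nu_w\|q)\le Cb^4/n^2 .$$

**Proof.** *Step 1: an energy bound.* Let $h_j$ be the orthonormal polynomials of $w_1$. The Funk–Hecke and Laplace formulas give, with $u=x\cdot x'$,
$$\mathbb E_wh_j(w\cdot x)h_j(w\cdot x')=G_j(u):=\mathbb E\,\omega^j,\qquad\omega=u+iv\sqrt{1-u^2},$$
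where $v$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. By Parseval,
$$\mathbb E_w\chi^2(\nu_w\|q)=\sum_{j\ge2\text{ even}}\iint G_j(u)\,d\nu\,d\nu,$$
and each term is nonnegative. For $0<r<1$ we have $|1-r^2\omega^2|\ge1-u^2$ and $|\omega|^2\le u^2+v^2$. Also $G_2(u)=(nu^2-1)/(n-1)$. Abel summation of the terms $j\ge4$ gives
$$\mathbb E_w\chi^2(\nu_w\|q)\le2\Big\|\int xx^Td\nu-\frac In\Big\|_F^2+C\iint\frac{u^4+n^{-2}}{1-u^2}\,d\nu\,d\nu.\tag{11}$$

*Step 2: densities with $\Lambda\le c_1n+1$, for a small constant $c_1$.* Let $B$ be symmetric and traceless with $\|B\|_F\le1$. The vector $f(y)$ has independent, centered, subgaussian entries of unit variance. The Hanson–Wright inequality therefore gives $\mathbb P(|f(y)^TBf(y)|>t)\le Ce^{-c't}$. Moreover $\mathbb P(|f(y)|^2<n/2)\le e^{-c'n}$, and $|x^TBx|\le1$ always. Hence
$$\int e^{c'n|x^TBx|}d\pi\le C .$$
Taking $B=x'x'^T-I/n$ gives $\int e^{c'nu^2}d\pi(x)\le C$ for each unit vector $x'$.

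If $U\ge0$ and $\int e^Ud\pi\le C$, then $\int e^{U-\Lambda}d\nu\le C$, and so $\|U\|_{L^2(\nu)}\le Cb$. This bounds the first term of (11), and the part $u^2\le1/2$ of the second, by $Cb^2/n^2$.

Equation (10) at $\rho=0$ gives $\iint(1-u^2)^{-2}d\pi\,d\pi\le C$. By Cauchy–Schwarz, the part $u^2>1/2$ is at most $Ce^{2c_1n-c'n}$. For small $c_1$, we conclude that (11) is at most $Cb^2/n^2$.

*Step 3: general densities.* For any law $\nu'$, the entropy variational inequality gives
$$\mathrm{KL}(\nu'_w\|q)\le2\,\mathrm{KL}(\nu'_w\|\pi_w)+\log(1+\chi^2(\pi_w\|q)).$$
By data processing and Step 2 applied to $\pi$,
$$\mathbb E_w\mathrm{KL}(\nu'_w\|q)\le2\,\mathrm{KL}(\nu'\|\pi)+C.\tag{12}$$

Let $\alpha=\nu(\Lambda>c_1n)\le(b/c_1n)^4$. If $\alpha>1/2$, then $b\ge c'n$ and (12) suffices. Otherwise, split $\nu$ into its conditionings on $\{\Lambda\le c_1n\}$ and $\{\Lambda>c_1n\}$. Apply Step 2 to the first and (12) to the second. By convexity,
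$$\mathbb E_w\mathrm{KL}(\nu_w\|q)\le\frac{Cb^2}{n^2}+2\int_{\Lambda>c_1n}\Lambda\,d\nu+2\alpha\log\frac1\alpha+C\alpha\le\frac{Cb^4}{n^2}.\qquad\blacksquare$$

### 4.5 Regular correlation matrices

Call $S$ *regular* if
$$\rho(S)\le n^{-0.45},\qquad\theta(S)\le1/n,\qquad\|S-I\|\le\epsilon_0 .$$
Let $S'$ denote the state one layer after $S$.

**Lemma 8.** *Let $m\le cn$, where $c$ is any sufficiently small constant. If $S$ satisfies the first condition above, then $S'$ satisfies the first two with probability $1-O(1/n)$. If $S$ satisfies the first two, then $S'$ is regular with probability $1-O(1/n)$.*

**Proof.** Let $\hat\Sigma=Y^TY/n$ for the new layer, and put $E=S-I$ and $\rho=\rho(S)$. By Lemma 5, outside an event of superpolynomially small probability, all entries of $\hat\Sigma-I$ are at most $n^{-0.49}$ in absolute value. This gives the first condition. It also shows that passing from $\hat\Sigma$ to $S'$ multiplies rows and columns by $1+o(1)$. Note that $\|S\|\le n^{0.55}$.

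*Fourth powers.* Fix $\mu$ and condition on column $\mu$ of $Z$. With probability $1-O(n^{-2})$, this column satisfies $\sum_i(1+|Z_{i\mu}|)^3\le Cn$.

For $\sigma^2=1-S_{\mu\nu}^2$, the function $u\mapsto\mathbb Ef(u+\sigma g)$ is even, has bounded second derivative, and is $O(\rho^2)$ at zero. Hence $\hat\Sigma_{\mu\nu}$ has conditional mean $O(\rho^2)$. By Gaussian concentration, its conditional fourth moment is $O(n^{-2})$.

The vector $(\hat\Sigma_{\mu\nu})_{\nu\neq\mu}$ is a $C\sqrt{\|S\|/n}$-Lipschitz function of independent standard Gaussians. Therefore
$$\sum_{\nu\ne\mu}\min(|\hat\Sigma_{\mu\nu}|,n^{-0.49})^4$$
has conditional mean at most $Cm/n^2$ and Lipschitz constant $O(n^{-0.97}n^{-0.225})$. Gaussian concentration and a union bound give $\theta(S')\le Cm/n^2+n^{-1.1}\le1/n$.

*Operator norm.* Suppose also that $\theta(S)\le1/n$. By adjoining orthogonal samples we may assume $m=\lfloor cn\rfloor$. The row sums of $E\circ E$ are at most $\sqrt c$. Hence the covariance $\Sigma$ of a row $y$ of $Y$ satisfies $\|\Sigma-I\|\le\sqrt c$.

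We claim that $\mathbb E(a\cdot y)^4\le C$ for unit vectors $a$. Expand each mixed moment of $y$ in a Taylor series in the correlations. By the Hermite diagram formula, the monomials correspond to loopless multigraphs with even degrees, in which every index occurring only once has degree at least two. For distinct indices this gives
$$\mathbb Ey_1^3y_2=O(\rho^2),\qquad\mathbb Ey_1^2y_2y_3=O(E_{23}^2+\rho^3).$$
Up to $O(\rho^5)$, the moment $\mathbb Ey_1y_2y_3y_4$ is a bounded combination of four-cycles and pairs of double edges.

Let $A_{\mu\nu}=|a_\mu a_\nu|^{1/2}|E_{\mu\nu}|$. Then $\operatorname{tr}A^4\le(\operatorname{tr}A^2)^2\le c$, which bounds the sums over cycles and double edges. The remainders contribute $O(\sqrt m\rho^2+m\rho^3+m^2\rho^5)=o(1)$. Terms in which no index occurs exactly once contribute $O(1)$. This proves the claim.

We now use the case $p=4$ of Tikhomirov (2018, Theorem 1). Take $n\ge2m$ independent copies $x_i$ of a centered isotropic vector in $\mathbb R^m$ whose one-dimensional marginals have bounded fourth moments. Then, with probability at least $1-1/m$,
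$$\Big\|\frac1n\sum_ix_ix_i^T-I\Big\|\le\frac Cn\max_i|x_i|^2+C\sqrt{\frac mn}\,\log^4\frac nm .$$
Apply this to $\Sigma^{-1/2}y$. By Gaussian concentration, all rows satisfy $|y|^2\le Cm$ with probability $1-O(1/n)$. Hence $\|\hat\Sigma-I\|\le C\sqrt c\log^4(1/c)\le\epsilon_0/2$ for small $c$. ∎

### 4.6 Two layers

**Proposition 9.** *Let $m\le\epsilon_0n$ and let $S^0$ be regular. Suppose that the event $\mathcal G=\{S^1\text{ is regular}\}$ has probability at least $1/2$. Then*
$$\mathrm{KL}\big(\mathrm{Law}(N^2\mid\mathcal G)\,\|\,Q\big)\le C_0\,m/n,$$
*where $C_0$ depends only on $f$.*

**Proof.** Fix an entry $(i,\mu)$. Let $y$ be column $\mu$ of $|Z^1|$, and let $x=f(y)/|f(y)|$. Let $U$ consist of the other columns of $|Z^1|$ and the first $i-1$ rows of $N^2$. We first show that $U$ carries $O(1)$ information about $x$.

Let $\mathcal R$ be the law obtained from the unconditioned law of $U$ by replacing the entries $N^2_{j\mu}$, $j<i$, with independent $\gamma_+$ variables. On $\mathcal G$, the density of $(y,U)$ with respect to $\gamma_+^{\otimes n}\otimes\mathcal R$ is
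$$e^\Xi=\prod_{j\le n}\ell_j\prod_{j<i}\ell_j' .$$
Here $\ell_j$ is the conditional density of Lemma 4 for row $j$ of $Z^1$, in the Gaussian case with $S=S^0$. Similarly, $\ell_j'$ is the conditional density for row $j$ of $N^2$, in the spherical case with $S=S^1$.

Given the entries of $|Z^1|$ outside column $\mu$, the $\ell_j$ are independent with means $1+\Delta_j$. Thus $\prod_j\ell_j/(1+\Delta_j)$ has mean one, and
$$\Big\|\Big(\sum_j\log\ell_j\Big)_+\Big\|_4\le C+\sum_j\|\log(1+\Delta_j)\|_4\le C .$$
The same argument applies to the $\ell_j'$, conditionally on any $Z^1$ in $\mathcal G$. Hence $\mathbb E[\Xi_+^4\mid\mathcal G]\le C$.

Let $e^{\Lambda_U}d\pi$ be the law of $x$ given $U$ and $\mathcal G$. Then
$$\mathbb E\big[e^{\Lambda_U(x)-\Xi}\mid\mathcal G\big]\le2\iint e^{\Lambda_u(x)}\,d\pi(x)\,d\mathcal R(u)=2 .$$
It follows that $\mathbb E[\Lambda_U(x)_+^4\mid\mathcal G]\le C$.

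Let $w$ be row $i$ of $W^2$, scaled to length $\sqrt n$. It is independent of $(x,U,\mathcal G)$, and $N^2_{i\mu}=|w\cdot x|$. By Lemma 7, the law of $N^2_{i\mu}$ given $(U,w,\mathcal G)$ has expected relative entropy at most $C/n^2$ with respect to $q$.

Order the entries row by row. Those preceding $(i,\mu)$ are functions of $(U,w)$. The chain rule and convexity therefore bound the relative entropy with respect to $q^{\otimes nm}$ by $Cm/n$.

Each entry has marginal law $q$, so replacing $q$ by $\gamma_+$ adds $nm\,\mathrm{KL}(q\|\gamma_+)$. The ratio $dq/d\gamma_+$ is proportional to $(1-z^2/n)_+^{(n-3)/2}e^{z^2/2}$. It is bounded and equals $1+O((1+z^4)/n)$. Hence $\mathrm{KL}(q\|\gamma_+)=O(n^{-2})$. ∎

### 4.7 Completion of the proof

Choose $c\le\epsilon_0$ small enough for Lemma 8 and so that $C_0c\le1/16$. Let $P_\infty$ be the law of the next magnitude matrix when $S$ has the stationary law of Proposition 6.

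By Proposition 6 and two applications of Lemma 8, $S^l$ is regular with probability $1-O(1/n)$. This holds uniformly over $l\ge t_*+C$, and also in stationarity.

For (a), apply Proposition 9 from each regular value of $S^{l-2}$. Let $P'$ be the mixture of the resulting conditioned laws. It is within $O(1/n)$ of $P_l$ in total variation, and convexity gives the entropy bound.

For the first part of (b), observe that $S^l$ is a function of $N^l$ and the independent vector $a^l$, whose law is the same for all $l\geq2$. By Proposition 6, the event $\rho(S^l)\le n^{-0.45}$ separates $P_l$ from $P_\infty$.

For the second part, start from any regular state. By Proposition 9, Lemma 8 and Pinsker's inequality, the magnitude matrix two layers later is within $1/4$ of $Q$ in total variation. Two chains in regular states can therefore be coupled to agree two layers later with probability at least $1/2$. Sharing the row scales and all later weights keeps them equal.

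Attempt this coupling with a stationary chain every two layers, starting at time $t_*+O(1)$. The probability that $j$ attempts from regular states all fail is at most $2^{-j}$. The probability of meeting an irregular state before success is at most $O(1/n)\sum_{r\geq0}2^{-r}$. This proves Theorem 1. ∎

## 5. Applications

In this section $\rho_0$ is as in Theorem 1, and $l=l(n)\ge t_*+C$ is otherwise arbitrary.

### 5.1 Data covariance

The global spectral law needs no restriction on the shape parameter.

**Corollary 10.** *If $m/n\to\alpha\in(0,\infty)$, the empirical spectral distribution of $\frac1n(Y^l)^TY^l$ converges in probability to the Marchenko–Pastur law of ratio $\alpha$.*

**Proof.** By Proposition 6, we may condition on $S=S^{l-1}$ with $\rho(S)\le n^{-0.45}$. The rows of $Y^l$ are then independent copies of a vector $y$. For $\|A\|\le1$, the Gaussian Poincaré inequality gives $\mathrm{Var}(y^TAy)\le Cm\|S\|=o(m^2)$. Also $|\mathbb Ey^TAy-\operatorname{tr}A|\le m^{3/2}\rho(S)^2=o(m)$.

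Thus $(y^TAy-\operatorname{tr}A)/m\to0$ in probability for every bounded sequence of complex matrices $A$. This condition implies the Marchenko–Pastur law (Yaskov, 2016). ∎

For $m\le cn$ we obtain much finer information. The matrix $f(N^l)$ is the output of layer $l$ when its weight vectors are scaled to length $\sqrt n$. By (4), it inherits every property that holds with probability tending to one for $f(G)$, where $G$ is a standard Gaussian matrix. For $Y^l$ itself, the comparison matrix is $(f(a_i^lG_{i\mu}))$.

For example, let $A$ consist of the first $m$ rows of $f(N^l)$, with $m\to\infty$. For i.i.d. centered entries of unit variance, the eigenvalues of $A/\sqrt m$ become uniform on the unit disk (Tao and Vu, 2010). For subgaussian entries, $\mathbb P(s_{\min}(A)\le\varepsilon/\sqrt m)\le C\varepsilon+e^{-c'm}$ (Rudelson and Vershynin, 2008). So the deep features of arbitrary data obey the circular law, and $1/(\sqrt m\,s_{\min}(A))$ is tight.

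### 5.2 Performance of random feature methods

The ridge memorization loss of Pennington and Worah (2017) is the expected integral of a bounded continuous function against the spectral distribution. By Corollary 10, deep even features attain their $\zeta=0$ curve on all our data sets and at every ratio $m/n$.

For $m\le cn$, quadratic losses play no special role. Take any labels independent of the weights, any subset of the neurons, and any class of readouts, such as binary or sparse ones. Tensoring with the law of the labels leaves (4) unchanged. If the labels can be fitted with probability tending to one from $f(G)$, the same is true from $f(N^l)$. Failure with probability tending to one transfers in the same way. Every sharp capacity threshold for independent features is therefore a threshold for deep features.

Part (b) of Theorem 1 shows the cost of this whitening. Shortly after depth $t_*$, all data sets produce nearly the same law. A procedure that sees only those features cannot recover the geometry of the inputs.

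## 6. Conclusions

For even activations, the Marchenko–Pastur spectrum of a deep network reflects a property of the whole activation matrix. It is contiguous to noise, for arbitrary separated data and at every depth past a sharp cutoff.

Our constant $c$ is small and we have not optimized it. Proposition 2 identifies the correct order, but we do not determine the critical value of $m/n$ for a deep network. Nor do we describe the full law of deep features when $\zeta=0$ and $f$ is not even.

## Appendix A. Proof of Proposition 2

Discarding samples can only decrease $t_*$ and the total variation distance. We may therefore assume $m\le cn$ in the first claim and $m\le n^{1.01}$ in the second. Put $u_{i\mu}=(N^l_{i\mu})^2-1$ and
$$\Gamma=\frac1{nm}\sum_{i\ne j}\sum_{\mu\ne\nu}u_{i\mu}u_{i\nu}u_{j\mu}u_{j\nu}.$$
Under $Q$, this statistic has mean zero and bounded variance.

Under $P_l$, condition on $S=S^{l-1}$ with $\rho(S)\le n^{-0.45}$. The rows are independent copies of a centered vector $u$. The off-diagonal part of its covariance is
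$$B_{\mu\nu}=\frac{2(nS_{\mu\nu}^2-1)}{n+2}.$$
Thus $\mathbb E[\Gamma\mid S]=(n-1)\|B\|_F^2/m$. Also $\|B\|_F\le Cn^{0.11}$ and $\|S\|\le Cn^{0.56}$.

On products of spheres, the $L^2$ and $L^4$ norms of polynomials of bounded degree are equivalent uniformly in the dimension (Mueller and Weissler, 1982). Together with the spherical Poincaré inequality, this gives
$$\mathrm{Var}(u^TBu)\le C\|S\|\,\mathbb E|Bu|^2\le C\|S\|(1+\|B\|)\|B\|_F^2\le Cn^{0.89}.$$
For an independent copy $u'$, it also gives $\mathbb E(u\cdot u')^4\le C(m+\|B\|_F^2)^2\le Cm^2$. The variance formula for a U-statistic now yields
$$\mathrm{Var}(\Gamma\mid S)\le\frac{C(n^{3.89}+n^2m^2)}{n^2m^2}=O(1).$$

Given $S^{l-2}$ with $\rho(S^{l-2})\le n^{-0.45}$, the central limit theorem applies to $\sqrt nS_{\mu\nu}$. For two disjoint pairs, these variables converge to independent standard Gaussians, uniformly in the pairs. By Chebyshev's inequality, with probability tending to one a fixed positive fraction of the pairs satisfy $nS_{\mu\nu}^2\ge2$. On that event, $\mathbb E[\Gamma\mid S]\ge c'm/n$.

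If $m/n\to\infty$, Chebyshev's inequality separates the two laws.

In the first claim, $S$ is also regular with probability tending to one, so $\|B\|_F$ is bounded. Conditionally on an event of probability $1-o(1)$, the statistic $\Gamma$ then has bounded second moment and mean bounded away from zero. By Cauchy–Schwarz, its law stays a positive total variation distance from its law under $Q$. ∎
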